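# On the Role of the Base Field in Multiplying a Wide Matrix by its Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the non-scalar multiplications needed to multiply an $n\times k$ matrix by its transpose over the field with $q$ elements. When $k$ and then $n$ tend to infinity, the cost per input entry converges to a constant between $1+\frac1{2q}$ and $1+\frac1{q-1}$. In the same limit, this product costs exactly half of a general product. For the general product of a $2\times k$ matrix by a $k\times b$ matrix, we find the exact order of the overhead: as $k\to\infty$, the rank divided by $k$ tends to $b+\Theta(b^{1/q})$. It follows that the tensor rank of matrix multiplication depends on the base field. Suitable rectangular formats separate a finite field from any field with more elements. The algorithms use Leibniz's rule on truncated polynomials, and the lower bounds use the Frobenius map.

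## 1 Introduction

Strassen's seven products [18] have integer coefficients and work over any field. Symmetry seems more sensitive to the field. Dumas, Pernet and Sedoglavic [5] compute $A\cdot A^\intercal$ (SYRK) for $\frac{2}{2^\omega-3}$ times the cost of a general product of exponent $\omega$, provided that some matrix $Y$ satisfies $YY^\intercal=-I$. At Strassen's exponent this ratio is $1/2$. Over the reals, small block schemes have reached $26/41$, $22/37$ and $18/35$ [14, 10, 20]. These are ratios between particular algorithms. They do not tell what symmetry saves for optimal algorithms, nor whether the optimal cost depends on the field.

We answer both questions for wide matrices over finite fields. Only non-scalar multiplications are counted. We use three quantities:

- $G_{\mathbb F}(n,k)$ is the least number of multiplications for $A\cdot A^\intercal$, with $A$ of size $n\times k$;
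- $M_{\mathbb F}(a,k,b)$ is the least number for the product of an $a\times k$ matrix by a $k\times b$ matrix;
- $R_{\mathbb F}(a,k,b)\ge M_{\mathbb F}(a,k,b)$ is the tensor rank of that product.

All three are subadditive in $k$. Divided by $k$, they therefore converge to their infima, denoted by $g_{\mathbb F}(n)$, $m_{\mathbb F}(a,b)$ and $r_{\mathbb F}(a,b)$.

**Theorem 1.1.** *Let $\mathbb F=\mathbb F_q$. There is a constant $c_q$ such that, for all $n\ge2$ and $k\ge1$,*
$$\Bigl(1+\frac1{2q}-c_q\,n^{-1/(2q)}\Bigr)nk\ \le\ G_{\mathbb F}(n,k)\ \le\ \Bigl(1+\frac1{q-1}\Bigr)nk+2nq^{n^2}+2n^2 .$$
*As $n\to\infty$, the ratio $g_{\mathbb F}(n)/n$ has a limit $\gamma_q$, and $g_{\mathbb F}(n)/m_{\mathbb F}(n,n)$ tends to $1/2$.*

Thus $\gamma_q=1+\Theta(1/q)$. For unbalanced products, the size of the field appears in an exponent, and our bounds on that exponent match.

**Theorem 1.2.** *Let $\mathbb F=\mathbb F_q$ and $a\ge2$ be fixed. As $b\to\infty$, both $m_{\mathbb F}(a,b)$ and $r_{\mathbb F}(a,b)$ are $b+\Theta(b^{1/q})$.*

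**Corollary 1.3.**

1. *Let $\mathbb F$ be a finite field and $\mathbb E$ any field with more elements. For all large $b$, and then all large $k$, we have $R_{\mathbb E}(2,k,b)<R_{\mathbb F}(2,k,b)$.*
2. *For every prime $p$, there is a format for which every optimal bilinear algorithm over $\mathbb Q$ has a denominator divisible by $p$.*
3. *Let $\varepsilon>0$. For all large $n$, and then all large $k$, we have $R_{\mathbb F_2}(n,k,n)\ge(\frac54-\varepsilon)R_{\mathbb Q}(n,k,n)$.*

The exponent of matrix multiplication is invariant under field extension [15]. For the rank, schemes specific to characteristic two [6] and schemes that divide by two [10] suggest a dependence on the field. To our knowledge, none had been proved for a general matrix product. There are lower bounds specific to small fields [8, 2, 17], but we know of none that exceeds an upper bound over another field. The bound of Hopcroft and Kerr for $R(2,k,2)$ has in fact been extended to all fields [16].

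The closest earlier lower bound is Yang's $r_{\mathbb F}(2,b)\ge b+2$, valid for $b\ge4$ over every field [19]. Known rectangular algorithms give $g_{\mathbb F}(n)\le n^{1+o(1)}$ [12].

Our upper bounds need widths exponential in the other dimensions and ignore additions. We claim no practical speed-up.

## 2 Quadratic algorithms encoded by diagonal matrices

A *quadratic algorithm* of length $L$ over $\mathbb F$ consists of $L$ products of two linear forms in the inputs, such that each output is an $\mathbb F$-linear combination of these products. The identities are identities of polynomials in commuting indeterminates. The least length equals the number of non-scalar multiplications of an optimal division-free program [3, Ch. 14]. This defines $G$ and $M$.

For the rank $R$, each product has one factor from each matrix. The rank is invariant under permutations of the three dimensions [3, Ch. 14]. Throughout, implied constants may depend on $q$.

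### 2.1 A normal form over a finite field

We treat two problems together. Let $A$ be $n\times k$ with $n\ge2$, and set $N=nk$.

- For SYRK, let $\mathcal W$ be the space of all $n\times n$ matrices.
- For a general product, let $n=a+b$ and let $A$ stack the left factor on the transpose of the right factor. Let $\mathcal W$ be the space of matrices supported on the upper right $a\times b$ block.

In both cases the task is to compute $\sum_{i,j}W_{ij}(AA^\intercal)_{ij}$ for all $W\in\mathcal W$. The polar form of this quadratic form has matrix
$$T(W)=(W+W^\intercal)\otimes I_k,\qquad \operatorname{rank}T(W)\le 2k\operatorname{rank}W .$$

For a field $K$, a vector $y\in K^n$ and $u=(u_1,\dots,u_n)\in (K^k)^n$, write $y\cdot u=\sum_i y_iu_i\in K^k$. Then
$$T(\alpha\beta^\intercal)\,u=\alpha\otimes(\beta\cdot u)+\beta\otimes(\alpha\cdot u).\tag{1}$$
A superscript $[q]$ raises every entry to the power $q$.

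**Lemma 2.1.** *Consider an optimal quadratic algorithm over $\mathbb F_q$, of length $L$, and set $\delta=2L-2N$. Over $\overline{\mathbb F}_q$ there are*

- *a surjective $N\times2L$ matrix $\Pi$,*
- *an injective $2L\times N$ matrix $Q$, with image $U$,*
- *a diagonal matrix $X(W)$, linear in $W\in\mathcal W$,*
- *a matrix $W_0\in\mathcal W$ of rank one,*

*such that, with $Y=X(W_0^{[q]})$, the following hold over every extension field:*

(a) *$\Pi X(W)Q=T(W)$ and $X(W_0)=I$;*

(b) *$Y\,X(W)^q=X(W^{[q]})$;*

(c) *if $\operatorname{rank}W\le\rho$, then $J(W)=\ker\Pi+U+X(W)U$ satisfies $\dim J(W)/U\le\delta+2(\rho+1)k$.*

*Proof.* The algorithm writes the quadratic form attached to $W$ as $\sum_t c_t(W)f_tf'_t$. The $c_t$ are linear forms with coefficients in $\mathbb F_q$, and they are nonzero by optimality. Polarization gives $T(W)=P\,D(W)\,Q$, where $D(W)$ is diagonal and lists each $c_t(W)$ twice. The symmetric matrices $T(W)$ have no common kernel, so $Q$ is injective and $P$ is surjective. Since the coefficients of $c_t$ lie in $\mathbb F_q$,
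$$D(W)^q=D(W^{[q]}).$$

Each $c_t(\alpha\beta^\intercal)$ is a nonzero polynomial. Hence some rank-one $W_0$ over $\overline{\mathbb F}_q$ makes $\Lambda=D(W_0)$ invertible. Set $\Pi=P\Lambda$ and $X(W)=\Lambda^{-1}D(W)$. Then (a) is clear, and (b) follows from $Y=\Lambda^{q-1}$.

Finally, $\Pi J(W)=\operatorname{im}T(W_0)+\operatorname{im}T(W)$ has dimension at most $2(\rho+1)k$. As $\dim\ker\Pi=2L-N$ and $\dim U=N$, this gives (c). ∎

Normalizing at a generic matrix of rank one is the starting point of Shitov [16] and Yang [19]. The additional information over a finite field is relation (b).

### 2.2 Reduced monomials

A monomial is *reduced* if all its exponents are less than $q$. In $d$ variables, let $\sigma_j$ count the monomials of degree $j$, and let $t_j$ count the reduced ones. Note that $t_j=t_{d(q-1)-j}$. The following estimate produces the exponent $1/q$ in both halves of Theorem 1.2.

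**Lemma 2.2** (Appendix A). *Let $\mu=\lfloor d^{1-1/q}/2\rfloor$. For large $d$, we have $t_\mu\ge\sigma_\mu/2$, and $\sigma_{\mu+i}=\Theta(d^{i/q})\,\sigma_\mu$ for $|i|\le q$.*

## 3 Fast wide SYRK over a finite field

We first multiply an $a\times b$ matrix $Z=(z_{ij})$ by a $b\times k$ matrix. Take $d=ab$ variables $\xi_{ij}$ and the graded algebra
$$\mathcal T=\mathbb F_q[\xi_{ij}]/(\xi_{ij}^q)=\bigoplus_s\mathcal T_s,\qquad\dim\mathcal T_s=t_s .$$
The derivations $\partial_{ij}=\partial/\partial\xi_{ij}$ are well defined on $\mathcal T$, because they annihilate $q$-th powers. For $\ell=\sum z_{ij}\xi_{ij}$, Leibniz's rule reads
$$\partial_{ij}(\ell x)-\ell\,\partial_{ij}x=z_{ij}\,x.\tag{2}$$

> **Algorithm 1.** Product by a wide matrix
>
> **Input:** an integer $s\ge0$; an $a\times b$ matrix $Z$; a $b\times k$ matrix $B$, where $k=t_{s+1}+\dots+t_{s+q-1}$.
>
> **Output:** $Z\cdot B$.
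>
> 1. Read the rows of $B$ as elements $x_1,\dots,x_b$ of $\mathcal T_{s+1}\oplus\dots\oplus\mathcal T_{s+q-1}$.
> 2. $y_i\leftarrow\sum_j\partial_{ij}x_j$ for $1\le i\le a$. ▷ *linear operations*
> 3. $p_j\leftarrow\ell x_j$ for $1\le j\le b$, and $p'_i\leftarrow\ell y_i$ for $1\le i\le a$. ▷ *$a+b$ products in $\mathcal T$*
> 4. **Return** the rows $\sum_j\partial_{ij}p_j-p'_i$, for $1\le i\le a$.

**Proposition 3.1.** *Algorithm 1 is correct, and gives $R_{\mathbb F_q}(a,k,b)\le(a+b)k+a\,t_s+b\,t_{s+q}$.*

*Proof.* By (2), the $i$-th returned row is $\sum_j z_{ij}x_j$. By Lemma 3.2 below, each $p_j$ costs at most $k+t_{s+q}$ multiplications. The same lemma, with $s-1$ in place of $s$, bounds the cost of each $p'_i$ by $k+t_s$. It remains to permute the dimensions. ∎

### 3.1 Products in a window of degrees

Polynomial products also underlie the bound $\omega\le9/4$ [13]. The difficulty here is that each variable has only $q$ evaluation points. We restrict the degrees so that the resulting errors miss the wanted coefficients. Lee [11] removes error terms by a restriction of a similar kind.

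**Lemma 3.2.** *Let $s\ge-1$. Multiplying a linear form $\ell$ by $x\in\mathcal T_{s+1}\oplus\dots\oplus\mathcal T_{s+q-1}$ has rank at most $t_{s+1}+\dots+t_{s+q}$ over $\mathbb F_q$.*

*Proof.* Number the variables $\xi_1,\dots,\xi_d$, and let $\mathcal P=\mathbb F_q[\xi]/(\xi_i^q-\xi_i)$. We represent the elements of both $\mathcal P$ and $\mathcal T$ by combinations of reduced monomials.

List $\mathbb F_q$ as $\theta_0,\dots,\theta_{q-1}$. For $e\in\{0,\dots,q-1\}^d$, define the Newton polynomial
$$\nu_e=\prod_i\prod_{j<e_i}(\xi_i-\theta_j).$$
Those with $|e|\le j$ form a basis of the elements of degree at most $j$. In $\mathcal P$,
$$\xi_i\,\nu_e=\theta_{e_i}\nu_e+\nu_{e+1_i},\tag{3}$$
where $1_i$ is the $i$-th unit vector and the last term is zero if $e_i=q-1$.

By (3), the span $I_j$ of the $\nu_e$ with $|e|>j$ is an ideal. The module $V=I_s/I_{s+q}$ has dimension $t_{s+1}+\dots+t_{s+q}$. On $V$, the $\xi_i$ commute and satisfy $\xi_i^q=\xi_i$. They are therefore simultaneously diagonalizable over $\mathbb F_q$, so the map $(\ell,v)\mapsto\ell v$ has rank at most $\dim V$.

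Expand $x$ in the Newton basis and delete the terms with $|e|\le s$. This gives $\tilde x\in I_s$. By (3), the product $\ell\tilde x$ in $\mathcal P$ involves only the $\nu_e$ with $s<|e|\le s+q$. Thus one product in $V$ determines it.

Now compare $\ell\tilde x$ with the product $\ell x$ in $\mathcal T$. Two kinds of terms separate them:

- the terms of $\ell(x-\tilde x)$, of degree at most $s+1$;
- the terms created by replacing $\xi_i^q$ by $\xi_i$ instead of $0$, of degree at most $(s+q)-(q-1)=s+1$.

The product in $\mathcal T$ has only terms of degree at least $s+2$. We recover it from $\ell\tilde x$ by deleting the monomials of degree at most $s+1$. ∎

### 3.2 From general products to SYRK

The next reduction is the classical passage to an isotropic basis, written with the skew-orthogonal matrices of [5]. A related reduction appears in [4].

**Lemma 3.3.** *Over a finite field, $G(n,k)\le M(n,\lfloor k/2\rfloor,n)+2n^2$.*

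*Proof.* In odd characteristic, pad $A$ with zero columns until $4$ divides its width, and split it into halves $A_1,A_2$. Choose scalars with $\lambda^2+\kappa^2=-1$. A block diagonal matrix $S$ with blocks $\left(\begin{smallmatrix}\lambda&\kappa\\-\kappa&\lambda\end{smallmatrix}\right)$ satisfies $SS^\intercal=-I$. Then
$$C=(A_1+A_2S)(A_1-A_2S)^\intercal\quad\text{satisfies}\quad C+C^\intercal=2AA^\intercal .$$
The inner dimension of this product is at most $\lfloor k/2\rfloor+2$.

In characteristic two, let $\mathbf 1$ be the all-ones vector. The matrix $I_k-\mathbf 1\mathbf 1^\intercal$ is alternating. It therefore equals $EF^\intercal+FE^\intercal$ for some $E,F$ with $\lfloor k/2\rfloor$ columns. With $C=(AE)(AF)^\intercal$, we get $AA^\intercal=C+C^\intercal+(A\mathbf 1)(A\mathbf 1)^\intercal$. ∎

## 4 Lower bounds from the Frobenius map

When $\delta$ is small, Lemma 2.1(c) says that $U$ is almost invariant under $X(W)$ for $W$ of small rank. Relation (b) then expresses $q$-th powers through few polynomials of smaller degree. We first show that this is impossible, whatever the value of $k$.

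### 4.1 Independence of $q$-th powers

**Lemma 4.1.** *Let $K\supset\mathbb F_q$ be an infinite field, $H$ a subspace of $(K^k)^n$, and $y=(y_1,\dots,y_n)$ indeterminates. Let $\Phi(y)$ be a matrix acting on $H$, with polynomial entries of degree at most $q-1$, and of rank $w$ over $K(y)$. Let $e$ be the dimension over $K(y)$ of*
$$E=\{\,y^{[q]}\cdot u\ :\ u\in H\otimes K(y),\ \Phi(y)u=0\,\}.$$
*Then $\dim H\le ne+O(n^{1-1/q})(w+k)$, where the constant depends only on $q$.*

*Proof.* Since $\dim H\le nk$, we may assume that $n$ is large. Keep only $w$ independent rows of $\Phi$. Let $\varphi(y)$ be a $(k-e)\times k$ matrix over $K(y)$ with kernel $E$. The map $u\mapsto\varphi(y)(y^{[q]}\cdot u)$ vanishes on $\ker\Phi(y)$. Hence some rational matrix $\Gamma(y)$ with $w$ columns satisfies
$$\varphi(y)\,(y^{[q]}\cdot u)=\Gamma(y)\Phi(y)u\qquad(u\in H).$$

Choose $y_0\in K^n$ at which $\varphi$ and $\Gamma$ are defined and $\varphi$ has full rank. Let $H_1\subset H$ be defined by $\Phi(y_0)u=0$ and $y_0^{[q]}\cdot u=0$. Its codimension is at most $w+k$.

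Substitute $y=y_0+x$, so that $y^{[q]}=y_0^{[q]}+x^{[q]}$. Let $\Gamma_s$ and $\Phi_s$ denote the homogeneous parts of degree $s$ in $x$. For $u\in H_1$ we have $\Phi_0u=0$, and also $\Phi_q=0$. The terms of degree $q$ thus give
$$\varphi(y_0)\,(x^{[q]}\cdot u)=\sum_{s=1}^{q-1}\Gamma_{q-s}(x)\,\Phi_s(x)u.\tag{4}$$

As $u$ ranges over $H_1$, the left side of (4) ranges over a space $\mathcal H$ of vectors of the form $\sum_i x_i^qh_i$, with constant vectors $h_i$. It vanishes only if each $u_i$ lies in $\ker\varphi(y_0)$. Therefore $\dim\mathcal H\ge\dim H_1-ne$.

Take $\mu$ from Lemma 2.2, with $d=n$, and multiply $\mathcal H$ by all reduced monomials of degree $\mu$. A product of a reduced monomial by $x_i^q$ determines both factors. The resulting vectors therefore span a space of dimension $t_\mu\dim\mathcal H$. By (4), this space is contained in
$$\sum_{s=1}^{q-1}\Gamma_{q-s}\cdot\bigl(K[x]_{\mu+s}\bigr)^w .$$
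Hence $t_\mu\dim\mathcal H\le w\sum_{s=1}^{q-1}\sigma_{\mu+s}$, and Lemma 2.2 gives $\dim\mathcal H=O(n^{1-1/q})\,w$. ∎

The last count is in the spirit of the method of shifted partial derivatives [9].

### 4.2 Unbalanced products

**Proposition 4.2.** *For $a\ge2$ and all $k$, we have $M_{\mathbb F_q}(a,k,b)\ge\bigl(b+\Omega(b^{1/q})\bigr)k$ as $b\to\infty$, uniformly in $k$.*

*Proof.* Apply Lemma 2.1 to the general product, with $K=\overline{\mathbb F}_q$. Choose $\zeta\in K\setminus\mathbb F_q$ and set $\alpha=(1,\zeta,0,\dots,0)$. Then $\alpha$ and $\alpha^{[q]}$ are independent. Let $\beta$ have indeterminates in its last $b$ coordinates and zeros elsewhere. Put $X'=X(\alpha\beta^\intercal)$.

Let $H\simeq(K^k)^b$ consist of the vectors supported on the last $b$ blocks. With a left inverse $Q^+$ of $Q$, define
$$u^{(0)}=Q^+YQu,\qquad u^{(i+1)}=Q^+X'Qu^{(i)} .$$
The vector $u^{(i)}$ is linear in $u$ and has degree at most $i$ in $\beta$. Let $\Phi(\beta)u=0$ express the $q$ conditions
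$$YQu\in U,\qquad X'Qu^{(i)}\in U\quad(0\le i\le q-2).$$
Then $\Phi$ has degree at most $q-1$. By Lemma 2.1(c), its rank is at most $q(\delta+4k)$.

If $\Phi(\beta)u=0$, then $X'^{\,q-1}YQu=Qu^{(q-1)}$. Applying $\Pi X'$ and using (a) and (b), we get
$$T\bigl(\alpha^{[q]}\beta^{[q]\intercal}\bigr)u=T(\alpha\beta^\intercal)\,u^{(q-1)} .$$
By (1), the first $a$ blocks of this identity read
$$\alpha^{[q]}\otimes(\beta^{[q]}\cdot u)=\alpha\otimes(\beta\cdot u^{(q-1)}).$$
Since $\alpha$ and $\alpha^{[q]}$ are independent, $\beta^{[q]}\cdot u=0$.

Lemma 4.1 thus applies in $b$ variables with $e=0$. It gives
$$bk\le O(b^{1-1/q})\bigl(q(\delta+4k)+k\bigr).$$
Hence $\delta=\Omega(b^{1/q})\,k$ for large $b$. Finally, $L=(a+b)k+\delta/2$. ∎

### 4.3 The product of a matrix by its transpose

To obtain an overhead proportional to $n$, we apply Lemma 4.1 around a generic matrix of intermediate rank.

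**Proposition 4.3.** *For all $n\ge2$ and $k\ge1$, we have $G_{\mathbb F_q}(n,k)\ge\bigl(1+\frac1{2q}-O(n^{-1/(2q)})\bigr)nk$.*

*Proof.* Apply Lemma 2.1 to SYRK. For a matrix $W$ and $X=X(W)$, define
$$H(W)=\{u:\ X^jQu\in U\ \text{ for }0\le j<q\},$$
$$H'(W)=\{v:\ v^\intercal\Pi YX^j\text{ vanishes on }\ker\Pi\ \text{ for }0\le j<q\}.$$
We bound the sum of their dimensions from below and from above.

*Step 1: choice of $W$.* Let $W_\rho^{\rm gen}=\sum_{j\le\rho}\alpha_j\beta_j^\intercal$, where the vectors have independent indeterminate entries. Put $h(\rho)=\dim H(W_\rho^{\rm gen})$ and $\rho_0=\lceil n^{1-1/(2q)}\rceil$. Since $0\le h\le N$, some $\rho$ with $0\le\rho<\rho_0$ satisfies
$$h(\rho)-h(\rho+1)\le N/\rho_0.\tag{5}$$
Fix $W=W^{\rm gen}_\rho$, and let $K$ be the field generated over $\overline{\mathbb F}_q$ by its indeterminates. Write $X$, $H$, $H'$, $J$ for the associated objects, and set $\epsilon=2(\rho+1)k$.

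*Step 2: the two spaces are large.* Write $J=U\oplus C$, so that $\dim C\le\delta+\epsilon$. There are linear maps $\eta:K^N\to K^N$ and $B:K^N\to C$ with $XQ=Q\eta+B$. By induction,
$$X^jQ=Q\eta^j+\sum_{i<j}X^{j-1-i}B\eta^i.\tag{6}$$
Define $\mathcal F:K^N\to C^q$ and $\mathcal G:C^q\to K^N$ by
$$\mathcal Fu=(B\eta^iu)_{0\le i<q},\qquad \mathcal G(c_0,\dots,c_{q-1})=\sum_i\Pi YX^{q-1-i}c_i .$$
Multiply (6), for $j=q$, by $\Pi Y$. Lemma 2.1 gives
$$\mathcal G\mathcal F=T(W^{[q]})-T(W_0^{[q]})\,\eta^q .$$
The right side has rank at most $\epsilon$. By Sylvester's rank inequality,
$$\operatorname{rank}\mathcal F+\operatorname{rank}\mathcal G\le q(\delta+\epsilon)+\epsilon .$$

Equation (6) shows that $\ker\mathcal F\subset H$.

Next, suppose that $v^\intercal\mathcal G=0$ and $v^\intercal T(W_0^{[q]})=0$. Set $\lambda_j=v^\intercal\Pi YX^j$ for $0\le j<q$. Every $\lambda_j$ vanishes on $C$, and $\lambda_0$ vanishes on $U$. If $\lambda_j$ vanishes on $J$, then $\lambda_{j+1}=\lambda_jX$ vanishes on $U$, because $XU\subset J$. By induction, all $\lambda_j$ vanish on $J\supset\ker\Pi$, so $v\in H'$.

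Thus $\dim H'\ge N-\operatorname{rank}\mathcal G-2k$. Altogether,
$$\dim H+\dim H'\ \ge\ 2N-q\delta-(q+2)\epsilon.\tag{7}$$

*Step 3: a perturbation of rank one.* This step is a higher-order form of Flanders' argument [7]. Take new vectors of indeterminates $\alpha,\beta$, and set
$$K'=K(\alpha,\beta),\qquad W'=\alpha\beta^\intercal,\qquad X'=X(W'),\qquad \widetilde U=\sum_{i<q}X^iU .$$
We extend scalars to $K'$ without changing notation. Define $\Phi$ on $H$ by
$$\Phi u=X'^{\,q-1}Qu\bmod\widetilde U .$$
Its entries are polynomials of degree at most $q-1$ in $\beta$. We claim that $\operatorname{rank}\Phi\le N/\rho_0$.

Let $\tau$ be a further indeterminate. The space $H(W+\tau W')$ has dimension $h(\rho+1)$ over $K'(\tau)$. Its polynomial vectors form a saturated submodule of $K'[\tau]^N$, hence a direct summand. Their values at $\tau=0$ therefore form a subspace of $H$ of dimension $h(\rho+1)$.

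Let $u(\tau)$ be such a polynomial vector. Then $(X+\tau X')^jQu(\tau)\in U$ for $j<q$. Since $X$ and $X'$ commute, the binomial formula gives
$$\tau^{q-1}X'^{\,q-1}Qu(\tau)=\bigl((X+\tau X')-X\bigr)^{q-1}Qu(\tau)\in\widetilde U .$$
The space $\widetilde U$ does not depend on $\tau$. Dividing by $\tau^{q-1}$ and setting $\tau=0$ yields $\Phi u(0)=0$. The claim now follows from (5).

*Step 4: the two spaces are small.* For $v\in H'$ and $i<q$, there is a unique $v^{(i)}$ with $v^\intercal\Pi YX^i=v^{(i)\intercal}\Pi$. The map $v\mapsto v^{(i)}$ is linear and defined over $K$. Consider two subspaces of $K'^{\,k}$:
$$E=\{\beta^{[q]}\cdot u:\ u\in H,\ \Phi u=0,\ \alpha^{[q]}\cdot u=0\},$$
$$E'=\{\alpha^{[q]}\cdot v:\ v\in H',\ \alpha\cdot v^{(i)}=\beta\cdot v^{(i)}=0\text{ for all }i<q\}.$$

Take $u$ and $v$ as in these definitions. Since $\Phi u=0$, we can write $X'^{\,q-1}Qu=\sum_{i<q}X^iQu^{(i)}$ for some vectors $u^{(i)}$. By (1) and Lemma 2.1,
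$$(\alpha^{[q]}\cdot v)^\intercal(\beta^{[q]}\cdot u)=v^\intercal T(W'^{[q]})u=v^\intercal\Pi YX'^{\,q}Qu=\sum_{i<q}v^{(i)\intercal}T(W')\,u^{(i)}=0 .$$
So $E$ and $E'$ are orthogonal, and $\dim E+\dim E'\le k$.

We now apply Lemma 4.1 twice.

- For $H$, the base field is $K(\alpha)$ and the variables are $\beta$. The conditions defining $E$ have degree at most $q-1$ and rank at most $N/\rho_0+k$.
- For $H'$, the base field is $K(\beta)$ and the variables are $\alpha$. The conditions defining $E'$ have degree at most $1\le q-1$ and rank at most $2qk$.

Adding the two bounds gives
$$\dim H+\dim H'\ \le\ N+O(n^{1-1/q})(N/\rho_0+k)\ =\ N+O(n^{-1/(2q)})N.\tag{8}$$

We also have $\epsilon\le2\rho_0k=O(n^{-1/(2q)})N$. Inequalities (7) and (8) therefore give $q\delta\ge N-O(n^{-1/(2q)})N$. The proposition follows from $L=N+\delta/2$. ∎

## 5 Analysis

### 5.1 Complexity bounds

*Proof of Theorem 1.1.* The lower bound is Proposition 4.3.

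For the upper bound, apply Proposition 3.1 once for each multiple $s\ge0$ of $q$, on disjoint groups of columns. The degrees of reduced monomials are equidistributed modulo $q$. The widths therefore add up to $(q-1)q^{d-1}$, while $\sum_st_s=q^{d-1}$ and $\sum_st_{s+q}\le q^{d-1}$. Hence
$$R_{\mathbb F_q}\bigl(a,\,(q-1)q^{ab-1},\,b\bigr)\le(a+b)\,q^{ab}.\tag{9}$$
Take $a=b=n$, cut the product of Lemma 3.3 into pieces of this width, and pad the last piece. This gives the stated upper bound.

It remains to study the limits. The SYRK of an $n\times jk$ matrix is the sum of the $j$ diagonal blocks of the SYRK of a $jn\times k$ matrix. So $g(jn)\ge j\,g(n)$. Since $g$ is nondecreasing, $g(n)\ge\lfloor n/n_0\rfloor\,g(n_0)$ for every $n_0$. Thus $g(n)/n$ converges to its supremum $\gamma_q$, which is finite.

A general product is a block of a SYRK with twice as many rows. Together with Lemma 3.3, this gives
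$$2g(n)\le m(n,n)\le g(2n).$$
Hence $m(n,n)/n\to2\gamma_q$. ∎

*Proof of Theorem 1.2.* The lower bound is Proposition 4.2. For the upper bound, take $\mu$ from Lemma 2.2 with $d=ab$. Use Proposition 3.1 with $s=d(q-1)-\mu-1$. By the symmetry of the $t_j$,
$$k\ge t_\mu\ge\sigma_\mu/2,\qquad t_s\le\sigma_{\mu+1},\qquad t_{s+q}\le\sigma_{\mu-q+1}.$$
For fixed $a$, this gives
$$r(a,b)\le a+b+O\bigl(a\,d^{1/q}+b\,d^{-(q-1)/q}\bigr)=b+O(b^{1/q}).\qquad∎$$

| Cost divided by $k$, as $k\to\infty$ | Earlier bounds | Here, over $\mathbb F_q$ |
|---|---|---|
| $A\cdot A^\intercal$, with $n$ rows | $\le n^{1+o(1)}$ [12] | $(\gamma_q+o(1))\,n$ |
| $n\times k$ by $k\times n$ | $\le n^{1+o(1)}$ [12] | $(2\gamma_q+o(1))\,n$ |
| $2\times k$ by $k\times b$ (rank) | $\ge b+2$ [19]; $\le b+o(b)$ for odd $q$ [1] | $b+\Theta(b^{1/q})$ |

*Table 1: Non-scalar multiplications for large $n$ and $b$. Here $1+\frac1{2q}\le\gamma_q\le1+\frac1{q-1}$.*

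**Remark 5.1.** We have not determined $\gamma_q$ exactly. For large $q$, our two bounds on $\gamma_q-1$ differ by a factor close to two.

### 5.2 Changing the base field

*Proof of Corollary 1.3.* Over an infinite field $\mathbb E$, identity (2) holds in the polynomial ring itself. Run Algorithm 1 on polynomials of degree at most $D$, so that $k=\binom{d+D}{d}$. By evaluation and interpolation, each of its $a+b$ products costs at most $\binom{d+D+1}{d}$ multiplications. Letting $D\to\infty$ gives
$$r_{\mathbb E}(a,b)\le a+b.\tag{10}$$

For item 1, let $q=|\mathbb F|$. By Theorem 1.2, $r_{\mathbb F}(2,b)-b=\Omega(b^{1/q})$. On the other hand, $r_{\mathbb E}(2,b)\le b+o(b^{1/q})$. This follows from the same theorem if $\mathbb E$ is finite, and from (10) otherwise. So $r_{\mathbb E}(2,b)<r_{\mathbb F}(2,b)$ for large $b$, and the ranks compare in the same way for large $k$.

For item 2, apply item 1 to $\mathbb F_p$ and $\mathbb Q$. An optimal rational algorithm with denominators prime to $p$ would reduce modulo $p$, contradicting the strict inequality.

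For item 3, we have $r_{\mathbb F_2}(n,n)\ge2g_{\mathbb F_2}(n)\ge(\frac52-o(1))n$, while $r_{\mathbb Q}(n,n)\le2n$ by (10). ∎

Theorem 1.1 gives a separation for SYRK as well: $\gamma_{q'}<\gamma_q$ whenever $q'>2q+1$. All finite fields have skew-orthogonal matrices, so the existence of such matrices does not determine the cost.

### 5.3 Conjugate transpose

Let $A$ be an $n\times k$ matrix over $\mathbb F_{q^2}$. Let $g^*(n)$ be the limiting number of $\mathbb F_q$-multiplications per column for $A\cdot\overline A^{\intercal}$.

**Proposition 5.2.** *As $n\to\infty$, the ratio $g^*(n)/(2n)$ tends to $\gamma_q$.*

*Proof.* Expanding the entries in a basis over $\mathbb F_q$ gives $g^*(n)\le g_{\mathbb F_q}(2n)$.

Conversely, choose bases $(e_1,e_2)$ and $(f_1,f_2)$ with $\operatorname{Tr}(e_i\overline{f_j})$ equal to $1$ if $i=j$ and to $0$ otherwise. For $n\times k$ matrices $B_i,C_i$ over $\mathbb F_q$, the entrywise trace of
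$$(e_1B_1+e_2B_2)\,\overline{(f_1C_1+f_2C_2)}^{\,\intercal}$$
is $B_1C_1^\intercal+B_2C_2^\intercal$. Hence $g^*(2n)\ge2m_{\mathbb F_q}(n,n)$. Since $g^*$ is nondecreasing, Theorem 1.1 concludes the proof. ∎

## A Appendix: proof of Lemma 2.2

We have $\sigma_j=\binom{d+j-1}{j}$, so $\sigma_{j-1}/\sigma_j=j/(d+j-1)$. For $|j-\mu|\le q$ and large $d$, this ratio is $\Theta(d^{-1/q})$. This proves the second assertion.

For $1\le j\le\mu$, the same ratio is at most $\mu/d$. A monomial that is not reduced is divisible by the $q$-th power of some variable. Hence
$$\sigma_\mu-t_\mu\le d\,\sigma_{\mu-q}\le d\,(\mu/d)^q\,\sigma_\mu\le2^{-q}\sigma_\mu ,$$
which proves the first assertion. ∎
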